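# Model-Assisted Upper Bounds on Password Guessing Curves at Offline Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

The guessing curve $\lambda_G$ is the fraction of passwords cracked in $G$ guesses by an attacker who knows the password distribution. Existing upper confidence bounds on $\lambda_G$ use only the frequency list of $N$ iid samples, and no such bound is guaranteed to be tight once $G$ reaches $N\ln N$. Cracking models run far beyond this budget, but have been used only for lower bounds.

We show that an untrusted model also yields upper bounds, valid for every distribution, and we determine how far they reach. Suppose $G\ge N\ln N$ covers at most half of the password space, and the model's curve is within an unknown $\Delta$ of the optimal curve at all budgets. The smallest gap between upper and lower bound that can be guaranteed is then

$$\min\Big\{1,\ \frac{G^{1/4}}{\sqrt N}+\sqrt{\frac{G\Delta}{N\ln(e+N^2/G)}}\Big\},$$

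up to constant factors and an additive $O(N^{-1/5})$, which is absorbed when $G\ge N^{6/5}$. Thus the largest certifiable budget grows from order $N\ln N$ to order $N^2$ as the model improves. If the model must be trained from a family of VC dimension $d\le N$, that budget is as if $\Delta$ were $\Delta+d/N$, up to logarithmic factors and for the worst such family.

We also consider bounds that may overstate the attacker's budget by a constant factor. A model with bounded Rényi divergence of order 2 supports such bounds up to $o(N^2)$ guesses. A bound on any smaller order, or on excess cross-entropy, guarantees nothing beyond $O(N\ln N)$.

## 1 Introduction

Choosing a password policy or the cost of a password hash requires knowing how many accounts an attacker can crack with $G$ guesses. Since the attacker's strategy is unknown, Blocki and Liu [4] proposed to bound the curve $\lambda_G$ of an attacker who knows the password distribution, using $N$ samples from it.

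One approach examines how often each password occurs in the sample. All upper bounds in [4] and in the follow-up work [1] are of this kind. The latter proves that its upper and lower bounds are close when $G=o(N/\log N)$, and both papers observe that the bounds separate at large budgets. Offline attackers have budgets many orders of magnitude above the size of any dataset.

Another approach runs a cracking model, such as a Markov model, a grammar or a neural network, against held-out passwords. This works at any budget, but it gives only a lower bound, because a better model might exist. The difficulty appears in [1, Section 5.2.3], which asks whether a widely used PIN dictionary is close to optimal and leaves the question unresolved.

So even a defender who holds the optimal attack cannot use these techniques to show, in general, that it is optimal. We ask when a model can prove that *no other attacker does much better*, without any assumption that the model is correct.

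### 1.1 Our Contributions

Call the largest distance between the optimal curve and a model's curve the *regret* of the model. For $\Delta\ge0$ put

$$\Lambda=\ln(e+N^2/G),\qquad \Psi(\Delta)=\min\Big\{1,\ \frac{G^{1/4}}{\sqrt N}+\sqrt{\frac{G\Delta}{N\Lambda}}\Big\}.$$

The first three contributions concern budgets $N\ln N\le G\le|\Omega|/2$, where $\Omega$ is the password space.

First, we give model-assisted confidence intervals for $\lambda_G$ that are valid for every distribution. If the regret is at most $\Delta$, their width is $O(\Psi(\Delta)+N^{-1/5})$ with probability at least $0.9$ (Theorem 4). The analyst does not need to know $\Delta$, and the model only has to order its guesses.

Second, we prove that no valid procedure guarantees width $o(\Psi(\Delta))$ (Theorem 5). Hence the gap can be made to vanish if and only if

$$G=o\Big(\frac{N^2\ln(2+N\Delta)}{1+N\Delta}\Big).$$

For example, regret $N^{-1/2}$ allows budgets $o(N^{3/2}\ln N)$, and regret $O(1/N)$ allows $o(N^2)$.

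Third, we allow the model to be trained on the dataset. For a family of VC dimension $d\le N$, the condition above remains sufficient with $N\Delta+d\ln(eN/d)$ in place of $N\Delta$. For some families this is optimal up to a factor $O(\ln^2N)$ in the budget. In particular, if some Markov model with $d$ parameters orders the passwords correctly, the gap vanishes for $G=o(N^2/(d\ln N))$.

Fourth, we treat probabilistic models whose regret is not small. If the bound may overstate the budget by a constant factor, there is a sharp threshold at Rényi order 2 (Theorem 7).

All results assume iid samples. The constants in Theorem 4 are large, we make no claim that training is efficient, and we report no experiments. Theorem 2 gives a simpler bound with small explicit constants.

### 1.2 Related Work

**Bounding Guessing Curves.** Bonneau [5] studied the estimation of guessing metrics from samples, and [1, 4] give rigorous confidence bounds. The linear program of [4] adapts methods of Valiant and Valiant [18], which resolve probabilities down to order $1/(N\log N)$. None of these upper bounds uses the identities of the passwords.

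**Distribution Testing.** The closest earlier result is by Canonne, Jain, Kamath and Li [9]. They determine, up to a logarithmic factor, the cost of testing whether a distribution on $k$ points is $\varepsilon_1$-close to or $\varepsilon_2$-far from a *fully specified* reference. The terms of $\Psi$ parallel their terms $\sqrt k/\varepsilon_2^2$ and $k\varepsilon_1/(\varepsilon_2^2\log k)$. In our problem only an ordering, or a family of orderings, is given. Our bounds do not depend on the domain size, and for a single model we determine the logarithm.

Learning a reference and then testing it is the strategy of Acharya, Daskalakis and Kamath [2], whose results include monotonicity testing. A term $\sqrt{kd}$ appears in testing histograms with $d$ pieces [8]. Daskalakis, Kamath and Wright [10] show that tolerance in $\chi^2$ is cheap while tolerance in KL divergence is expensive, a precursor of Theorem 7.

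**Predictions and Untrusted Advice.** Predictions have been used for support size estimation [11] and distribution testing [3]. Herman and Rothblum [12] verify label-invariant properties with about $\sqrt k$ samples by interacting with a prover who knows the distribution. Lee and Barber [13] find an $N^2$ threshold in distribution-free regression.

**Techniques.** Estimating the error of a fitted model on fresh data is a standard route to adaptive confidence sets [17]. Our smoothed alternating statistic is inspired by [14]. Our training step builds on excess-mass estimation of level sets [16] and on the fast rates available away from a decision boundary [7]. The impossibility proofs use Paninski's construction [15] and moment matching as in [9, 19].

## 2 Background And Notation

Let $\mathcal P$ be a distribution on a finite set $\Omega$, let $p_w$ be the probability of password $w$, and let $D\leftarrow\mathcal P^N$. We write $x_+=\max\{x,0\}$. The letters $c,C$ denote positive absolute constants, and $N$ always exceeds an absolute constant.

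**Attack Model.** A dictionary is a set $S\subseteq\Omega$. The optimal attacker succeeds with probability $\lambda_G=\max_{|S|\le G}\mathcal P(S)$.

**Password Cracking Models.** A model $M$ is an ordering of $\Omega$. Its first $g$ guesses form $\mathtt{Dict}_{M,g}$, and $\lambda_{M,g}=\mathcal P(\mathtt{Dict}_{M,g})$. For a family $\mathcal M$ of models, let

$$\mathcal A=\{\mathtt{Dict}_{M,g}:M\in\mathcal M,\ 0\le g\le|\Omega|\}.$$

The *dimension* of $\mathcal M$ is the VC dimension of $\mathcal A$. Its *regret* at $\mathcal P$ is $\max_g(\lambda_g-\max_{M\in\mathcal M}\lambda_{M,g})$.

A single model has dimension 1. Models that sort by a linear function of $d_0$ fixed features, breaking ties in a fixed order, form a family of dimension at most $d_0+2$. Indeed, their dictionaries are halfspaces once the tie-breaking index is added as a feature. This covers Markov models and unambiguous grammars with $d_0$ positive parameters.

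**Valid Bounds.** A randomized procedure $D\mapsto[L,U]\subseteq[0,1]$ is *valid* if $\Pr[L\le\lambda_G\le U]\ge0.99$ for **every** $\mathcal P$. Let $\mathtt{Gap}(\mathcal M,\Delta)$ be the infimum of those $\varepsilon$ for which some valid procedure satisfies $\Pr[U-L\le\varepsilon]\ge0.9$ whenever the regret is at most $\Delta$. We suppress the dependence on $N$ and $G$, and we always clip bounds to $[0,1]$.

**Splitting the Dataset.** We use disjoint parts $D_1,D_2,D_3$ of size $m=\lfloor N/3\rfloor$, and put $n=m/2$.

- $D_1$ is used for training.
- From $D_2$ we keep the first $\mathrm{Poi}(n)$ samples, and let $f_w$ be the frequency of $w$ among them. If more than $m$ samples are needed we output $[0,1]$. This has probability $e^{-\Omega(N)}$ and cannot harm validity. We may therefore treat the $f_w$ as independent Poisson variables with means $x_w=np_w$.
- $\hat\lambda(S)$ is the fraction of $D_3$ that lies in $S$.

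For $S$ independent of $D_3$, Hoeffding's inequality gives

$$\Pr\big[|\hat\lambda(S)-\mathcal P(S)|>\sqrt{3/m}\,\big]\le0.005.\tag{1}$$

We also use the Vapnik–Chervonenkis relative deviation inequality.

**Theorem 1** ([6, Theorem 5.1]). *Let $\mathcal E$ be a class of sets with at most $\Pi$ traces on any $2m$ points, and let $\hat P$ be the empirical distribution of $m$ iid samples from $\mathcal P$. With probability at least $1-2\delta$, every $E\in\mathcal E$ satisfies*

$$|\mathcal P(E)-\hat P(E)|\le2\sqrt{\max\{\mathcal P(E),\hat P(E)\}\,\ln(4\Pi/\delta)/m}.$$

## 3 New Techniques for Upper Bounding Guessing Curves

Suppose $G$ guesses collect probability mass $\varepsilon$ that a model misses. For large $G$, these passwords cause on the order of $\varepsilon^2N^2/G$ or more repetitions in the sample. If the model leaves few repeated passwords uncracked, no such guesses exist.

### 3.1 Counting Uncracked Repeats

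**Theorem 2.** *Let $S$ be a dictionary of any size, independent of $D_2$ and $D_3$. Let $R=\sum_{w\notin S}f_w\mathbf 1[f_w\ge2]$ and $\bar R=2R+600$. For every $\mathcal P$, with probability at least $0.99$, all $G$ satisfy*

$$\lambda_G\le\hat\lambda(S)+\sqrt{3/m}+\big(\sqrt{G\bar R}+\bar R\big)/n.$$

*Proof.* For $f\sim\mathrm{Poi}(x)$, the variable $f\mathbf 1[f\ge2]$ has mean $x(1-e^{-x})\ge x^2/(1+x)$. Its variance is at most $x(1-e^{-x})+2x^2e^{-x}\le3x(1-e^{-x})$. Let $\mu=\mathbb ER$. By Chebyshev's inequality, with probability at least $0.995$ we have $R\ge\mu-\sqrt{600\mu}\ge\mu/2-300$, so $\mu\le\bar R$.

Take at most $G$ passwords outside $S$, and let $X$ be the sum of their $x_w$. Cauchy–Schwarz gives $X^2\le\mu(G+X)$, so $X\le\sqrt{G\mu}+\mu$. Now apply (1). □

### 3.2 Auditing a Reference

Theorem 2 concedes all of $S$ to the attacker, and it is affected by every popular password outside $S$. To obtain a tight bound we compare the frequencies with predicted values and discount popular passwords.

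Assume $N\ln N\le G\le\min\{N^2,|\Omega|\}$, and set

$$s=\max\{1,\tfrac1{10}\ln(N^2/G)\},\qquad a=n/G,\qquad T=G/(ns).$$

Then $s=\Theta(\Lambda)$, $a\le1$ and $T\ge6$. A *reference* is any function $q:\Omega\to[0,\infty)$. Let $S_q$ consist of $G$ passwords with the largest values $q_w$. Define

$$r_w=\frac{1+Gp_w}{1+Gq_w},\qquad V=V(q)=\frac1G\sum_w(r_w-1)^2\min\Big\{1,\frac T{Gp_w}\Big\},$$

where the minimum is 1 if $p_w=0$. A small value of $V$ forces $S_q$ to be nearly optimal.

**Lemma 1.** *For every $\mathcal P$ and $q$ we have $\lambda_G\le\mathcal P(S_q)+7\sqrt V$.*

*Proof.* We may assume $V<1/32$. Write $u_w=Gp_w$ and $v_w=Gq_w$. We first show that $v_w\le3$ outside $S_q$. Otherwise all $G$ passwords in $S_q$ have $v_w>3$. At least $G/2$ of them have $u_w<2$, and hence $r_w<3/4$. This gives $V\ge1/32$, a contradiction.

Let $S^*$ be an optimal dictionary of size $G$. Match each $w\in S^*\setminus S_q$ with a distinct $w'\in S_q\setminus S^*$. Since $v_w\le v_{w'}$,

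$$u_w-u_{w'}\le(1+v_w)(r_w-r_{w'})\le4|r_w-1|+4|r_{w'}-1|.$$

Thus $\lambda_G-\mathcal P(S_q)\le\frac4G\sum_{w\in S_q\triangle S^*}|r_w-1|$.

By Cauchy–Schwarz, the terms with $u_w\le T$ contribute at most $4\sqrt{2V}$. A term with $u_w>T\ge6$ comes from $S^*\setminus S_q$, so $v_w\le3$ and $r_w-1\ge u_w/8$. For such a term, $(r_w-1)^2T/u_w\ge\frac34(r_w-1)$. These terms contribute at most $16V/3$. Finally, $4\sqrt{2V}+16V/3\le7\sqrt V$. □

To estimate $V$, put $y_w=nq_w$ and

$$b_j=\frac{(-s)^j\,j!}{(2j+1)!},\qquad h_j=\frac{1-b_j}{s}\quad(j\ge0),\qquad h_{-1}=0.$$

Our statistic and its noise level are

$$Z=\frac1G\sum_w\frac{f_wh_{f_w-1}-2y_wh_{f_w}+y_w^2\,h_{f_w+1}/(f_w+1)}{(a+y_w)^2},$$

$$\sigma=\sqrt{\frac{18G}{n^2}+\frac{168e^{2s}}n}+\frac{108\,se^{2s}G}{n^2}.$$

Intuitively, the alternating coefficients use passwords seen three or more times to cancel the repetitions caused by popular passwords. This is the source of the factor $\Lambda$ in $\Psi$. The next lemma is proved in Appendix A.

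**Lemma 2.** *For every $\mathcal P$ and every fixed $q$, we have $V/7\le\mathbb EZ\le2V$ and $\operatorname{Var}Z\le\sigma^2+\sigma V$.*

**Theorem 3.** *Let $N\ln N\le G\le\min\{N^2,|\Omega|\}$, let $q$ be independent of $D_2$ and $D_3$, and put $\hat V=14(Z+803\sigma)_+$. The interval with endpoints*

$$L=\hat\lambda(S_q)-\sqrt{3/m},\qquad U=\hat\lambda(S_q)+\sqrt{3/m}+7\sqrt{\hat V}$$

*is valid. Given $q$, with probability at least $0.99$ its width is at most*

$$C\big(\sqrt{V(q)}+G^{1/4}/\sqrt N+N^{-1/5}\big).$$

*Proof.* By Lemma 2 and Chebyshev's inequality, except with probability $1/225$,

$$|Z-\mathbb EZ|\le15\sigma+15\sqrt{\sigma V}\le V/14+803\sigma.$$

In that case $V\le\hat V\le29V+C\sigma$. Validity follows from Lemma 1, (1) and $\mathcal P(S_q)\le\lambda_G$.

The choice of $s$ gives $e^{2s}\le e^2N^{1/5}$ and $se^{2s}\le e^{3s}\le e^3N/\sqrt G$. Hence $\sigma\le C(\sqrt G/N+N^{-2/5})$, which yields the width bound. □

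## 4 Theoretical Analysis of Model-Assisted Bounds

We now use $D_1$ to turn a family with small regret into a reference with small $V$. Two kinds of error must be kept apart. Mild errors in $q$ are cheap. Badly underestimating a password costs up to $T$ times its probability, and $T$ can be of order $N$. We therefore need a much faster learning rate for the second kind.

### 4.1 Few Popular Passwords Are Missed

Let $\mathcal M$ have dimension at most $d$, where $1\le d\le N$. Put

$$\xi=(8d\ln(eN/d)+28)/m,\qquad P^\pm(E)=\Big(\sqrt{\hat P(E)}\pm\sqrt\xi\Big)_+^2,$$

where $\hat P$ is the empirical distribution of $D_1$.

By Sauer's lemma, the class $\mathcal E=\{A\setminus B:A,B\in\mathcal A\}$ has at most $(eN/d)^{2d}$ traces on $2m$ points. By Theorem 1, with probability at least $0.99$ we have $|\sqrt{\mathcal P(E)}-\sqrt{\hat P(E)}|\le\sqrt\xi$ for all $E\in\mathcal E$. On this event, for all $E\in\mathcal E$ and $0<\theta\le1$,

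$$P^-(E)\le\mathcal P(E)\le P^+(E),\qquad|P^\pm(E)-\mathcal P(E)|\le\theta\,\mathcal P(E)+8\xi/\theta.\tag{2}$$

For each threshold $t>0$ we seek a dictionary close to $\{w:p_w>t\}$. The two kinds of error are measured by

$$\mathtt{err}_t(A)=\sum_{w\notin A}(p_w-t)_++\sum_{w\in A}(t-p_w)_+,\qquad\mathtt{miss}_t(A)=\sum_{w\notin A}(p_w-2t)_+.$$

Define the empirical score

$$\mathtt{score}_t(A)=\max_{B\in\mathcal A}\ \max\big\{P^-(B\setminus A)-t|B\setminus A|,\ \ t|A\setminus B|-P^+(A\setminus B)\big\}.$$

Additions and removals are scored separately, so an advantage in one cannot hide a defect in the other. Let $A_t\in\mathcal A$ minimize the score, with ties broken in a fixed order. If $\mathcal M$ is a single model, we then extend $A_t$ by the model's next $\lfloor78\xi/t\rfloor$ guesses, or as many as remain.

**Lemma 3.** *Suppose the regret is at most $\Delta$ and (2) holds. Let $t>0$, $0<\gamma\le1/2$ and $\beta_t=\mathcal P(\{w:|p_w-t|<\gamma p_w\})$. Then*

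$$\mathtt{err}_t(A_t)\le7\Delta+\gamma\beta_t+103\xi/\gamma,\qquad\mathtt{miss}_t(A_t)\le3\Delta+36\xi.$$

*For a single model we also have $\mathtt{miss}_t(A_t)\le39\Delta$.*

*Proof.* Note that $\mathtt{err}_t(A)=\sum_w(p_w-t)_+-\mathcal P(A)+t|A|$. Let $g=|\{w:p_w>t\}|$, and let $B_t$ be the best dictionary of size $g$ in $\mathcal A$. Then $\mathtt{err}_t(B_t)=\lambda_g-\mathcal P(B_t)\le\Delta$. By (2) we have $\mathtt{score}_t\le\mathtt{err}_t$. Thus the minimizer $A$, before any extension, has score at most $\Delta$.

For the first bound take $B=B_t$. By (2),

$$\begin{aligned}\mathtt{err}_t(A)-\mathtt{err}_t(B)&=\big(\mathcal P(B\setminus A)-t|B\setminus A|\big)+\big(t|A\setminus B|-\mathcal P(A\setminus B)\big)\\&\le2\Delta+\theta\,\mathcal P(A\triangle B)+16\xi/\theta.\end{aligned}$$

Each $w\in A\triangle B$ contributes $|p_w-t|$ to $\mathtt{err}_t(A)+\mathtt{err}_t(B)$. Therefore $\mathcal P(A\triangle B)\le\beta_t+(\mathtt{err}_t(A)+\Delta)/\gamma$. Taking $\theta=\gamma/2$ and rearranging gives

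$$\mathtt{err}_t(A)\le7\Delta+\gamma\beta_t+64\xi/\gamma.$$

The extension adds at most $78\xi\le39\xi/\gamma$.

For the second bound take $B=B_{2t}$ and $E=B\setminus A$. The score bound and (2) with $\theta=1/3$ give $\mathcal P(E)\le\frac32t|E|+\frac32\Delta+36\xi$. Hence

$$\mathtt{miss}_t(A)\le\mathtt{err}_{2t}(B)+\mathcal P(E)-2t|E|\le3\Delta+36\xi-\tfrac12t|E|.\tag{3}$$

Extending $A$ cannot increase $\mathtt{miss}_t$.

For a single model, the last claim follows from (3) if $\Delta\ge\xi$. If $\Delta<\xi$, then (3) gives $|E|\le78\xi/t$. As $A$ and $B$ are prefixes of one ordering, the extended set $A_t$ contains $B$. Thus $\mathtt{miss}_t(A_t)\le\mathtt{err}_{2t}(B)\le\Delta$. □

### 4.2 Bounding the Gap

The sets $A_t$ need not be nested. We merge them into a reference $q$ by setting

$$\ln(1+Gq_w)=\int_0^1\mathbf 1[w\in A_t]\,\frac{G\,dt}{1+Gt}.$$

Let $\nu$ be the measure $G\,dt/(1+Gt)^2$ on $(0,1)$. Its total mass is less than 1.

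**Lemma 4.** $V(q)\le8\int\mathtt{err}_t(A_t)\,d\nu+7T\int\mathtt{miss}_t(A_t)\,d\nu$.

*Proof.* We compare the contributions of one password $w$, after multiplying both sides by $G$. Substitute $z=\ln(1+Gt)$, so that $d\nu=e^{-z}dz$ on $(0,z_1)$ with $z_1=\ln(1+G)$. Let $z_p=\ln(1+Gp_w)$ and $z_q=\ln(1+Gq_w)$, so $r=r_w=e^{z_p-z_q}$. The set $I=\{z:w\in A_t\}$ has length $z_q$. Put $\psi(r)=r-1-\ln r$.

The function $\phi(z)=1-e^{z_p-z}$ is increasing, so $\int_I\phi\ge\int_0^{z_q}\phi$. The contribution of $w$ to $G\int\mathtt{err}_t\,d\nu$ is therefore

$$\int_I\phi-\int_0^{z_p}\phi\ \ge\ \int_{z_p}^{z_q}\phi=\psi(r).$$

If $r\le4$, then $(r-1)^2\le8\psi(r)$ and we are done.

If $r>4$, the contribution of $w$ to $G\int\mathtt{miss}_t\,d\nu$ is at least

$$\int_{(0,z_1)\setminus I}(e^{z_p-z}-2)_+\,dz\ \ge\ \int_{z_q}^{z_1}(e^{z_p-z}-2)_+\,dz=2\psi(r/2)\ge r/7.$$

The first inequality holds because the integrand is nonincreasing. Since $r-1\le Gp_w$, the contribution of $w$ to $GV$ is at most $Tr$. □

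**Theorem 4.** *Let $N\ln N\le G\le|\Omega|/2$ and $0\le\Delta\le1$.*

*(a) Every single model $M$ satisfies $\mathtt{Gap}(\{M\},\Delta)\le C(\Psi(\Delta)+N^{-1/5})$.*

*(b) Let $\mathcal M$ have dimension at most $d$, where $1\le d\le N$, and put $\zeta=d\ln(eN/d)/N$. Then*

$$\mathtt{Gap}(\mathcal M,\Delta)\le C\big(\Psi(\Delta+\zeta)+N^{-1/5}+\zeta^{1/3}\big).$$

*The procedures achieving these bounds do not depend on $\Delta$.*

*Proof.* We have $\xi=\Theta(\zeta)$. If $G>N^2$ or $\xi>1/8$, the interval $[0,1]$ suffices. Otherwise apply Theorem 3 to the reference above.

Since $d\nu\le dt/(4t)$,

$$\int\beta_t\,d\nu\le\frac14\ln\frac{1+\gamma}{1-\gamma}\le\gamma.$$

Take $\gamma=\xi^{1/3}$. On the event (2), Lemmas 3 and 4 give

$$V(q)\le C\big(T(\Delta+\xi)+\xi^{2/3}\big).$$

As $T=\Theta(G/(N\Lambda))$, part (b) follows. For a single model the same lemmas give $V(q)\le C(T\Delta+\xi^{2/3})$, and $\xi^{1/3}=O(N^{-1/5})$. This proves (a). □

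## 5 Limits of Model-Assisted Bounds

We now show that a small mass of misranked passwords can conceal a much better attack.

### 5.1 Two Indistinguishable Ensembles

We construct two random weights. The first is usually 1. The second is usually $1-\eta$ or $1+\rho$. Both have rare large values, called *outliers*, which make them hard to tell apart. The proof is in Appendix A.

**Lemma 5.** *Let $0<\eta\le1$, $\rho>0$ and $H\ge2\rho$, and let $J\ge1$ be an integer. Put $O=\{1+H(2j-1)^2:1\le j\le J\}$. There are random variables $X^0\in\{1\}\cup O$ and $X^1\in\{1-\eta,1+\rho\}\cup O$ with equal means such that:*

*(a) For $i\in\{0,1\}$ and $0\le\alpha<2$,*

$$\mathbb E\big[|X^i-1|^\alpha\,\mathbf 1[X^i\in O]\big]\le C_\alpha\eta\rho H^{\alpha-2},$$

*where $C_\alpha$ depends only on $\alpha$, and $C_0,C_1\le5$.*

*(b) For $\tau>0$, the total variation distance between $\mathrm{Poi}(\tau X^0)$ and $\mathrm{Poi}(\tau X^1)$ is at most $2\eta\rho\tau^2(8\tau HJ)^J$.*

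Fix a model $M$ and an integer $k\le|\Omega|$, and set

$$J=\lceil\Lambda\rceil+9,\qquad H=\frac k{32eNJ}.$$

In *ensemble $i$* we draw iid copies $X_1,\dots,X_k$ of $X^i$. We give the first $k$ guesses of $M$ probabilities proportional to these weights, and sample $D$ from the resulting distribution. If all weights vanish, any distribution may be used.

**Lemma 6.** *Suppose $H\ge2\rho$, $\eta\rho\le2k/G$, and $\Pr[\sum_jX_j<k/2]\le0.001$ in both ensembles. Then the two laws of $D$ are within total variation distance $0.02$.*

*Proof.* Let $\tau=4N/k$, so that $8\tau HJ=1/e$. Draw independent counts $\mathrm{Poi}(\tau X_j)$. By Lemma 5(b), the two laws of the count vector are within distance

$$2k\eta\rho\tau^2e^{-J}\le64(N^2/G)e^{-J}<0.008.$$

Listing the counted passwords in random order gives iid samples from the normalized weights. If $\sum_jX_j\ge k/2$, there are at least $N$ samples except with probability $e^{-\Omega(N)}$. Keeping the first $N$ thus simulates $D$ with error at most $0.002$ in each ensemble. □

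### 5.2 The Gap Cannot Be Improved

Let $\mathcal M_d$ consist of the models obtained from $M$ by moving fewer than $d$ passwords to the front, in any order. Its dimension is at most $d$. Indeed, among any $d+1$ passwords, none of its dictionaries omits the one that $M$ guesses first and contains the other $d$.

**Theorem 5.** *Let $N\ln N\le G\le|\Omega|/2$, $0\le\Delta\le1$ and $1\le d\le N$. For every model $M$,*

$$\mathtt{Gap}(\{M\},\Delta)\ge c\,\Psi(\Delta),\qquad\mathtt{Gap}(\mathcal M_d,\Delta)\ge c\,\Psi\Big(\Delta+\frac d{N\Lambda}\Big).$$

*Proof.* We use the following observation three times. Suppose two ensembles give laws of $D$ within distance $0.1$, and there are numbers $\ell_0<\ell_1$ such that:

- in the first, with probability at least $0.97$, the regret is at most $\Delta$ and $\lambda_G\le\ell_0$;
- in the second, with probability at least $0.97$, we have $\lambda_G\ge\ell_1$.

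Then $\mathtt{Gap}\ge\ell_1-\ell_0$. Otherwise some valid procedure would output $U<\ell_1$ with probability at least $0.86$ in the first ensemble and at most $0.04$ in the second.

*Sampling noise.* The uniform distribution on the first $2G$ guesses has regret 0 and $\lambda_G=1/2$. Following [15], split these guesses into pairs and assign each pair the probabilities $(1\pm\varepsilon)/(2G)$ in an independent random order. Then $\lambda_G=(1+\varepsilon)/2$. If $W$ is a sum of $G$ independent random signs, the $\chi^2$ divergence between the laws of $D$ is

$$\mathbb E(1+\varepsilon^2W/G)^N-1\le\exp\big(N^2\varepsilon^4/(2G)\big)-1.$$

For $\varepsilon=\frac12\min\{1,G^{1/4}/\sqrt N\}$ the total variation distance is below $0.1$. So both gaps are at least $\varepsilon/2$.

*Regret.* Use Section 5.1 with $k=2G$ and $\eta=\rho=\varepsilon$. Here $H=\Theta(G/(N\Lambda))$ is bounded below by an absolute constant. So there is an absolute $c_0\in(0,1/2]$ such that $\varepsilon\le c_0$ implies $\varepsilon\le10^{-5}H$. For $0<\varepsilon\le c_0$, Lemma 6 applies.

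Let $Y=\frac1k\sum_j(X_j-1)\mathbf 1[X_j\in O]$. By Lemma 5(a) and Markov's inequality, in either ensemble,

$$Y\le500\varepsilon^2/H\le0.005\varepsilon$$

with probability at least $0.99$. In ensemble 0 every weight is at least 1. Hence the regret of $M$ is at most $Y$, and $\lambda_G\le1/2+Y$.

In ensemble 1 let $\pi_\pm=\Pr[X^1=1\pm\varepsilon]$. Lemma 5(a) gives $\pi_++\pi_-\ge1-5\varepsilon^2/H^2$. Together with the equality of means, it also gives $|\pi_+-\pi_-|\le5\varepsilon/H$. Thus $\pi_\pm\ge0.49$, and with probability at least $0.99$ each of the values $1\pm\varepsilon$ occurs at least $0.4k$ times.

The larger half of the weights then exceeds the smaller half by at least $0.8k\varepsilon$. The total weight is at most $k(1+\varepsilon+Y)\le2k$. So $\lambda_G\ge1/2+0.2\varepsilon$ with probability at least $0.98$.

Both gaps are therefore at least $0.19\varepsilon$ whenever $500\varepsilon^2/H\le\Delta$. For $\Delta>0$, taking $\varepsilon=\min\{c_0,\sqrt{H\Delta/500}\}$ gives the second term of $\Psi(\Delta)$.

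*Dimension.* In the same ensemble 0, the expected number of outliers is at most $5k\varepsilon^2/H^2$. Take $\varepsilon=\min\{c_0,H\sqrt{d/(500k)}\}$. With probability at least $0.99$ there are fewer than $d$ outliers, and then $\mathcal M_d$ has regret 0. Hence

$$\mathtt{Gap}(\mathcal M_d,\Delta)\ge c\min\{1,\sqrt{Gd}/(N\Lambda)\}.$$

Taking the largest applicable bound proves the theorem. □

**Corollary 6.** *For a single model and $N^{6/5}\le G\le|\Omega|/2$, we have $\mathtt{Gap}=\Theta(\Psi(\Delta))$. Along any sequence with $N\to\infty$ and $N\ln N\le G\le|\Omega|/2$,*

$$\mathtt{Gap}\to0\quad\text{if and only if}\quad G=o\Big(\frac{N^2\ln(2+N\Delta)}{1+N\Delta}\Big).$$

*Proof.* If $G\ge N^{6/5}$ then $N^{-1/5}\le\Psi(\Delta)$, which gives the first claim. For the second, Theorems 4 and 5 show that the gap vanishes exactly when $\Psi(\Delta)$ does. Put $B=1+N\Delta$ and $F(x)=x\ln(e+x)$. Then $\Psi(\Delta)\to0$ if and only if $F(N^2/G)/B\to\infty$. Now use $F(B/\ln(1+B))=\Theta(B)$ and $\theta F(x)\le F(\theta x)\le\theta^2F(x)$ for $\theta\ge1$. □

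**Discussion.** The gain requires looking at the passwords themselves. Every distribution has a relabeling for which $M$ has regret 0, and relabeling does not change the frequency list. So a procedure that reads only this list cannot guarantee width below $\mathtt{Gap}(\{M\},1)\ge c$ in our range of budgets, even when the model is perfect.

### 5.3 Models That Are Off by a Constant Factor

A model may misjudge most probabilities by several bits. Its regret need not be small, but we can still try to prove that no attacker with $G$ guesses does much better than the model with $\kappa G$ guesses.

Let $M$ guess in decreasing order of a distribution $q$. For $\alpha>1$ let $K_\alpha=\sum_wp_w^\alpha q_w^{1-\alpha}$. Then $(\ln K_\alpha)/(\alpha-1)$ is the Rényi divergence of order $\alpha$. It is an upper bound on the excess cross-entropy $\mathrm{KL}(\mathcal P\|q)$.

**Theorem 7.** *Let $K>1$ and let $\kappa\ge1$ be an integer.*

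*(a) Let $N\le G\le|\Omega|/\kappa$, and let $U$ be the bound of Theorem 2 with $S=\mathtt{Dict}_{M,\kappa G}$. If $K_2\le K$, then with probability at least $0.9$,*

$$U\le\lambda_{M,\kappa G}+C\big(\sqrt{K/\kappa}+\sqrt G/N\big).$$

*(b) For every $1<\alpha<2$ there is $C'=C'(\alpha,K,\kappa)$ with the following property. Let $C'N\ln N\le G\le|\Omega|/(10\kappa)$, and let $q$ be uniform on $10\kappa G$ passwords. For every valid procedure there is a distribution with $K_\alpha\le K$ and $\lambda_{\kappa G}\le0.11$ on which it outputs $U=1$ with probability at least $0.9$.*

*Proof.* (a) We may assume $K\le\kappa$. Outside $S$ we have $q_w\le1/(\kappa G)$, so

$$\mathbb ER\le n^2\sum_{w\notin S}p_w^2\le\frac{n^2K}{\kappa G}.$$

By Markov's inequality, $R$ is at most 20 times this value with probability at least $0.95$. Substitute into Theorem 2, using (1) and $G\ge N$.

(b) Use Section 5.1 with $k=10\kappa G$, $\eta=1$ and $\rho=20\kappa$. Increasing $C'$ makes $H$ as large as we wish. In particular we may assume $5\rho/H\le0.1$.

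In ensemble 0 we have $\lambda_{\kappa G}\le0.1+Y$, with $Y$ as in the proof of Theorem 5. Also $K_\alpha\le1+\frac1k\sum_j(X_j^\alpha-1)$. The two excess terms are nonnegative, with means at most $5\rho/H$ and $4C_\alpha\rho H^{\alpha-2}$. So for large $C'$, the distribution has both stated properties with probability at least $0.98$.

In ensemble 1 the mean weight lies in $[1,1.1]$, and every nonzero weight is at least $1+\rho$. The number of nonzero weights is thus binomial with mean at most $0.55G$. The number of weights equal to $1+\rho$ is binomial with mean at least $0.9k/(1+\rho)\ge0.4G$. Hence, with probability at least $0.999$, we have $\lambda_G=1$ and $\sum_jX_j\ge k/2$.

A valid procedure outputs $U=1$ with probability at least $0.98$ in ensemble 1. By Lemma 6 it does so with probability at least $0.96$ in ensemble 0. Averaging gives the required distribution. □

## 6 Conclusion

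A cracking model can certify its own near-optimality at budgets where frequency lists offer no guarantee. For a fixed model, the largest such budget is determined by its regret and ranges from order $N\ln N$ to order $N^2$. The obstacle is a small mass of passwords that the model badly underestimates, an error that cross-entropy penalizes only lightly.

Three questions remain open: the logarithmic factors for trained models, the exact gap for $G<N^{6/5}$, and efficient training with practical constants.

## Ethics

This work is theoretical and uses no password datasets.

## References

[1] Anonymous. Tighter analysis of password guessing curves with applications to PINs. Manuscript.

[2] J. Acharya, C. Daskalakis, and G. Kamath. Optimal testing for properties of distributions. NeurIPS 2015.

[3] M. Aliakbarpour, P. Indyk, R. Rubinfeld, and S. Silwal. Optimal algorithms for augmented testing of discrete distributions. NeurIPS 2024.

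[4] J. Blocki and P. Liu. Towards a rigorous statistical analysis of empirical password datasets. IEEE S&P 2023.

[5] J. Bonneau. The science of guessing: Analyzing an anonymized corpus of 70 million passwords. IEEE S&P 2012.

[6] S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics*, 2005.

[7] O. Bousquet and N. Zhivotovskiy. Fast classification rates without standard margin assumptions. *Information and Inference*, 2021.

[8] C. Canonne, I. Diakonikolas, D. Kane, and S. Liu. Nearly-tight bounds for testing histogram distributions. NeurIPS 2022.

[9] C. Canonne, A. Jain, G. Kamath, and J. Li. The price of tolerance in distribution testing. COLT 2022.

[10] C. Daskalakis, G. Kamath, and J. Wright. Which distribution distances are sublinearly testable? SODA 2018.

[11] T. Eden, P. Indyk, S. Narayanan, R. Rubinfeld, S. Silwal, and T. Wagner. Learning-based support estimation in sublinear time. ICLR 2021.

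[12] T. Herman and G. Rothblum. Verifying the unseen: Interactive proofs for label-invariant distribution properties. STOC 2022.

[13] Y. Lee and R. F. Barber. Distribution-free inference for regression: Discrete, continuous, and in between. NeurIPS 2021.

[14] A. Orlitsky, A. T. Suresh, and Y. Wu. Optimal prediction of the number of unseen species. *PNAS*, 2016.

[15] L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*, 2008.

[16] W. Polonik. Density estimation under qualitative assumptions in higher dimensions. *Journal of Multivariate Analysis*, 1995.

[17] J. Robins and A. van der Vaart. Adaptive nonparametric confidence sets. *Annals of Statistics*, 2006.

[18] G. Valiant and P. Valiant. Estimating the unseen: Improved estimators for entropy and other properties. *Journal of the ACM*, 2017.

[19] Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 2019.

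## A Missing Proofs

**Reminder of Lemma 2.** *$V/7\le\mathbb EZ\le2V$ and $\operatorname{Var}Z\le\sigma^2+\sigma V$.*

*Proof of Lemma 2.* Fix a password and drop the subscript $w$. Note that $r-1=(x-y)/(a+y)$ and $T/(Gp)=1/(sx)$. Write the numerator of its term in $Z$ as $Z_1-Z_2+Z_3$, where

$$Z_1=fh_{f-1},\qquad Z_2=2yh_f,\qquad Z_3=y^2h_{f+1}/(f+1).$$

*Mean.* Summing the power series gives

$$h(x):=\mathbb Eh_f=\frac1s\Big(1-e^{-x}\frac{\sin\sqrt{sx}}{\sqrt{sx}}\Big).$$

For $z\ge0$ we have $1-z^2/6\le(\sin z)/z\le1-\min\{z^2,1\}/7$ and $|(\sin z)/z|\le1$. Since $s\ge1$, it follows that

$$\tfrac17\min\{x,1/s\}\le h(x)\le2\min\{x,1/s\}.$$

Shifting the summation index and using $h_0=0$ gives $\mathbb EZ_1=xh(x)$ and $\mathbb EZ_3=y^2h(x)/x$, read as a limit at $x=0$. So the numerator has mean $(x-y)^2h(x)/x$. This proves the bounds on $\mathbb EZ$.

*Variance.* We have

$$|b_j|\le\frac{s^j}{(2j+1)\,j!}\le\frac{e^s}{2j+1},\qquad|h_j|\le2e^s,\qquad0<h_1\le\frac76.$$

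The variables $Z_2$ and $Z_3$ differ from their values at $f=0$ with probability at most $x$. Therefore

$$\operatorname{Var}Z_2+\operatorname{Var}Z_3\le16e^{2s}x(y^2+y^4).$$

Next, $Z_1=0$ for $f\le1$, and $f^2\le\frac32f(f-1)(f-2)$ for $f\ge3$. Hence

$$\operatorname{Var}Z_1\le3x^2+6e^{2s}x^3.\tag{4}$$

Also $|sZ_1-f|\le e^s$, so $\operatorname{Var}Z_1\le2x+2e^{2s}$. Using this for $x\ge1$ and (4) for $x\le1$ gives

$$\operatorname{Var}Z_1\le9e^{2s}\min\{x^2,x\}\le9se^{2s}x^2\min\{1,1/(sx)\}.\tag{5}$$

Now divide by $G^2(a+y)^4$ and sum over passwords, using $\sum_wx_w=n=Ga$ and $a\le1$.

- The terms $Z_2$ and $Z_3$ contribute at most $32e^{2s}/n$.
- By (4), the terms $Z_1$ with $x\le2(a+y)$ contribute at most $6G/n^2+24e^{2s}/n$.
- If $x>2(a+y)$, then $x^2\le4(x-y)^2$. By (5), these terms $Z_1$ contribute at most $36se^{2s}GV/n^2$.

The frequencies are independent, and $\operatorname{Var}(Z_1-Z_2+Z_3)\le3\sum_i\operatorname{Var}Z_i$. Thus

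$$\operatorname{Var}Z\le\frac{18G}{n^2}+\frac{168e^{2s}}n+\frac{108se^{2s}G}{n^2}V\le\sigma^2+\sigma V.\qquad\square$$

**Reminder of Lemma 5.** *There are $X^0\in\{1\}\cup O$ and $X^1\in\{1-\eta,1+\rho\}\cup O$ with equal means that satisfy the outlier bound (a) and the total variation bound (b).*

*Proof of Lemma 5.* Let $z_j=H(2j-1)^2$, and define

$$\pi(z)=\prod_{j=1}^J(1-z/z_j),\qquad\omega(z)=z(z+\eta)(z-\rho)\pi(z).$$

Give each of the $J+3$ roots $z$ of $\omega$ the signed mass $\mu_z=-\eta\rho/\omega'(z)$. Then $\mu_0=1$, while $\mu_{-\eta}$ and $\mu_\rho$ are negative. For any function $\varphi$,

$$\sum_z\mu_z\varphi(z)=\pm\,\eta\rho\Big(\prod_jz_j\Big)\,\varphi[-\eta,0,\rho,z_1,\dots,z_J],\tag{6}$$

where the last factor is a divided difference of order $J+2$.

This expression vanishes for affine $\varphi$. So the positive and negative parts of $\mu$ have the same first moment and the same total mass, which is at least 1. Let $X^0-1$ and $X^1-1$ follow the normalized positive and negative parts, respectively.

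(a) Direct multiplication gives

$$|z_j\pi'(z_j)|=\prod_{i\ne j}\frac{|i-j|(i+j-1)}{(i-\frac12)^2}=\frac{2j-1}4\cdot\frac{(J-j)!\,(J+j-1)!}{\prod_{i=1}^J(i-\frac12)^2}.$$

The product of factorials is at least $(J-1)!\,J!$. Moreover,

$$\prod_{i=1}^J(i-\tfrac12)^2=\tfrac12(J-\tfrac12)\prod_{i=1}^{J-1}(i^2-\tfrac14)\le\tfrac12(J-1)!\,J!.$$

Thus $|z_j\pi'(z_j)|\ge(2j-1)/2$. Since $z_j\ge2\rho$, we get $|\mu_{z_j}|\le4\eta\rho/((2j-1)z_j^2)$. This proves (a) with

$$C_\alpha=4\sum_{j\ge1}(2j-1)^{2\alpha-5},$$

which is finite for $\alpha<2$ and at most 5 for $\alpha\le1$.

(b) For $z\ge-1$ let $\varphi_l(z)=\Pr[\mathrm{Poi}(\tau(1+z))=l]$, with $\varphi_{-1}=0$. From $\varphi_l'=\tau(\varphi_{l-1}-\varphi_l)$ we obtain

$$\sum_l|\varphi_l^{(J+2)}(z)|\le(2\tau)^{J+2}.$$

By the Hermite–Genocchi formula, the divided difference in (6) is an average of $\varphi^{(J+2)}/(J+2)!$ over the convex hull of the nodes. The averaging measure does not depend on $\varphi$. Since $\prod_jz_j\le(4H)^J(J!)^2$, the $\ell_1$ distance between the two Poisson mixtures is at most

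$$\eta\rho\,(4H)^J(J!)^2\,\frac{(2\tau)^{J+2}}{(J+2)!}\le4\eta\rho\tau^2(8\tau HJ)^J.$$

The total variation distance is half the $\ell_1$ distance. □
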